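\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\JNIE}{\mathrm{JNIE}}
\newcommand{\INIE}{\mathrm{INIE}}
\title{The posterior limit of Bayesian nonparametric mediation analysis with many correlated Gaussian covariates under a location kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Enriched Dirichlet process mixtures are used in mediation analysis on the premise that nested clustering shields the outcome and mediator models from a large number of covariates. We find the limit of the posterior in a setting where this premise can be tested exactly. The analyst adjusts for $p$ additional standardized Gaussian covariates that are independent of all other variables $W$. They are omitted from the local regressions and given a locally independent normal kernel with unit variances and a normal prior on the means. The kernel $k(w|\xi)$ of $W$ is regular and has a compact parameter space. The dimension $p$ exceeds every power of $\log n$ and is at most $n^{1-\epsilon}$. Suppose that the $(\log n)^4$ leading eigenvalues of the covariate correlation matrix lie within $o(1/\log n)$ below a constant $T>1$, as they do for correlated pairs or an autoregression. We prove that the posterior concentrates on the maximizers of the tempered likelihood $E\log\int k(W|\xi)^{1/T}dG(\xi)$, and that each mediation effect becomes an average of within-cluster parametric effects. The conclusion is the same with one, two or three levels of nesting. With linear local outcome models, the posterior therefore makes the joint indirect effect equal to the sum of the individual effects, whether or not it is. Under moment and curvature conditions it collapses to a single parametric model when $T$ is large. If the mixture model for $W$ is correct, whitening the additional covariates restores consistency.
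\end{abstract}

\section{Introduction}\label{Intro}
Joint mixture models are a common Bayesian nonparametric (BNP) tool for causal inference. One places a prior on the distribution of all observed variables and obtains the effects by g-computation. A known difficulty is that many covariates can dominate the clustering. The enriched Dirichlet process (EDP) of \cite{wade2011} was proposed as a remedy by \cite{wade2014}, and was brought to causal inference by \cite{roy2018}. It nests covariate clusters inside outcome clusters, so that the former can be numerous while the latter are few.

\cite{roy2022} extended this construction to three levels in order to study multiple mediators. They sought to avoid two features of earlier methods: (a) \textit{reliance on a parametric model}, such as a linear structural equation model (LSEM), and (b) \textit{a joint indirect effect that is forced to be the sum of the individual effects}. To accommodate many covariates they take them to be independent within clusters, leaving any dependence to be captured by the mixture.

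Existing theory does not say whether the approach achieves these aims when there are many covariates. The consistency theorem of \cite{roy2022} concerns observations drawn directly from the random measure. The consistency results of \cite{wade2014} and the corrected posteriors of \cite{zhang2026} are for a fixed number of covariates. \cite{chandra2023} fix the sample size, let the dimension diverge, and give conditions under which the posterior partition has either one block or only singletons. \cite{mozeika2018} study Bayesian clustering by the non-rigorous replica method. We know of no result that identifies the limit of the fitted outcome model, or of a causal effect, when the sample size and the number of covariates grow together at polynomially related rates.

Our objective is to find this limit for irrelevant Gaussian covariates. We leave them out of the local regressions, fix their kernel variances at one, and restrict the parameters of the other variables to a compact set. Under a spectral condition met by standard correlation structures, the covariates affect the limit only through the upper edge $T$ of the spectrum of their covariance matrix. They cause the kernel of the relevant variables to be raised to the power $1/T$. They also separate the fitted clusters, so that g-computation never combines information from different clusters. With linear local outcome models, feature (b) returns for every $T>1$. Under regularity conditions, feature (a) returns for large $T$. This happens even when the true density is a mixture of the kernels in use, and neither nesting nor a prior on the concentration parameters prevents it. The cause is the correlation, since we also prove consistency in the same dimensions for whitened covariates.

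Several ideas come from other areas. The mechanism is the freezing of the random energy model \citep{derrida1981}, in which a sum of random exponentials is dominated by its largest terms and has a stable limit \citep{ruelle1987,benarous2005}. \cite{biroli2024} found such a phase for high-dimensional kernel density estimators. The tempered criterion is the one optimized in rate-distortion theory and deterministic annealing \citep{rose1994}. The difficulty specific to our problem is that the cluster centres are chosen by the posterior. The covariates contribute order $\log n$ per subject to the log likelihood and the relevant variables contribute order one. The former contribution must therefore be controlled to $o(1)$ over all arrangements of centres.

Section \ref{defn} defines the effects and Section \ref{model} describes the model. Section \ref{theory} states the results, Section \ref{scen} works out two explicit scenarios, and Section \ref{dis} discusses limitations. All proofs of theorems are in the appendices.

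\section{Causal Effects and Identifiability}\label{defn}
Let $W=(Y,M,A,L)$ consist of an outcome, $Q$ contemporaneous mediators, a binary treatment and a vector of confounders. The law of $W$ is fixed. For $a\in\{0,1\}$, $S\subset[Q]=\{1,\dots,Q\}$ and a density $f$ of $W$, put
\begin{equation}\label{gform}
\Psi_{a,S}(f)=\int E_f(Y|A=a,m,l)\,f(m_S|A=0,l)\,f(m_{S^c}|A=1,l)\,f(l)\,dm\,dl ,
\end{equation}
where integrals over discrete variables are sums. Under the identifying assumptions of \cite{roy2022}, with their cross-world independence read as joint independence, this is the mean outcome under treatment $a$ when the mediators in $S$ take their untreated values and the rest take their treated values. The effects are as follows.

\medskip
\noindent\textit{Natural indirect effects}: $\JNIE_S=\Psi_{1,\emptyset}-\Psi_{1,S}$. The joint effect is $\JNIE=\JNIE_{[Q]}$ and the individual effects are $\INIE_q=\JNIE_{\{q\}}$.

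\smallskip
\noindent\textit{Natural direct and total effects}: $\mathrm{NDE}=\Psi_{1,[Q]}-\Psi_{0,[Q]}$ and $\mathrm{TE}=\mathrm{NDE}+\JNIE$.

\medskip
We write $\Delta$ for any one of these. Our results concern these functionals of the observed data distribution, so the causal assumptions play no further role. The analyst also records covariates $V\in\R^p$ and uses \eqref{gform} with $(L,V)$ in place of $L$. In truth $V$ will be independent of $W$, so this adjustment leaves the true effects unchanged.

\section{BNP Model for the Observed Data}\label{model}
Let $\xi=(\theta,\omega,\psi)$ range over a product space $\Xi$, and let
$$k(w|\xi)=p(y|m,a,l;\theta)\prod_{q=1}^Qp(m_q|a,l;\omega)\;p(a,l|\psi)$$
be the local model for $W$. Write $\phi_p$ for the $N_p(0,I)$ density. The independent observations $(W_i,V_i)$, $i\le n$, are modeled by
\begin{equation}\label{mix}
f_P(w,v)=\sum_j\pi_j\,k(w|\xi_j)\,\phi_p(v-\mu_j),\qquad P=\sum_j\pi_j\delta_{(\xi_j,\mu_j)} .
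\end{equation}
The prior on $P$ is the three-level EDP of \cite{roy2022} in its cube-breaking form. The first level carries $\theta$, the second $\omega$, and the third $(\psi,\mu)$. The base measure is a fixed product measure with full support on $\Xi$, times $N_p(0,\tau^2I)$ for $\mu$, with $\tau>0$ fixed. The three concentration parameters are positive constants or have any fixed proper prior.

Let $c_i$ be the index of the atom allocated to subject $i$. We use only two properties of the prior.
\begin{itemize}
\item[(P1)] The $\mu_j$ are i.i.d.\ $N_p(0,\tau^2I)$ and independent of $(\pi_j,\xi_j)_j$.
\item[(P2)] For any nonempty open sets $O_1,\dots,O_J\subset\Xi$ there is a constant $C$ with the following property. Take any partition of $n\ge2$ subjects into blocks of sizes $n_1,\dots,n_K$, and assign one of the sets to each block. The prior probability that $c_1,\dots,c_n$ induce this partition, with each block's $\xi$ in its assigned set, is at least $n^{-CK}\prod_k(n_k/n)^{n_k}$.
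\end{itemize}
To check (P2), let each block be a first-level cluster that is not subdivided. A Dirichlet process with concentration $\alpha$ keeps $m$ subjects together with probability $\prod_{i<m}(1+\alpha/i)^{-1}\ge(em)^{-\alpha}$. It produces the given partition with probability at least $\alpha^{K-1}(en)^{-\alpha}\prod_k\Gamma(n_k)/\Gamma(n)$, and the last ratio is at least $n^{-K}\prod_k(n_k/n)^{n_k}$. Random concentrations can be restricted to a compact set of positive probability. The same argument applies to the ordinary Dirichlet process and the two-level EDP.

For a probability measure $G$ on $\Xi$, let $f_G=\int k(\cdot|\xi)\,dG(\xi)$ and $\Delta(G)=\Delta(f_G)$. Thus $\Delta(\delta_\xi)$ is the effect in the parametric model with parameter $\xi$. Let $G_P=\sum_j\pi_j\delta_{\xi_j}$. Finally, let $\Delta_n(P)$ be the effect computed from \eqref{mix}, adjusting for $(L,V)$ and averaging over their fitted distribution.

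\section{Theoretical Development}\label{theory}
\subsection{Assumptions}
\begin{assumption}\label{A1}
The space $\Xi$ is compact metric, and $k(w|\xi)$ is positive and continuous in $\xi$. The envelope $B(w)=\sup_\xi|\log k(w|\xi)|$ satisfies $EB(W)<\infty$. The maps $G\mapsto\Psi_{a,S}(f_G)$ are weakly continuous.
\end{assumption}
This covers normal linear, probit and logistic local regressions with normal or Bernoulli kernels for $(A,L)$. It suffices that $E|W|^2<\infty$ and that the parameters lie in compact subsets of their natural open ranges. Continuity then follows by dominated convergence. The law of $W$ need not be a mixture of the kernels.

\begin{assumption}\label{A2}
$V\sim N_p(0,\Sigma)$ is independent of $W$, where $p$ and $\Sigma$ depend on $n$. Moreover $\log p/\log\log n\to\infty$, $p\le n^{1-\epsilon}$ for some fixed $\epsilon>0$, and $\mathrm{tr}\,\Sigma\le(1+o(1))p$.
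\end{assumption}
Standardized covariates satisfy the trace condition. Any growth rate $p\asymp n^\gamma$ with $0<\gamma<1$ is allowed.

\begin{assumption}\label{A3}
There is a constant $T>1$ such that the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ satisfy $\lambda_1\le T$ and $\lambda_d\ge T-o(1/\log n)$, where $d=\lceil(\log n)^4\rceil$.
\end{assumption}
We give three examples.
\begin{enumerate}
\item[(E1)] Independent blocks that share a fixed correlation matrix other than the identity. Here $T$ is its largest eigenvalue. Pairs with correlation $\rho\ne0$ give $T=1+|\rho|$.
\item[(E2)] A standardized stationary sequence, not white noise, whose autocorrelations satisfy $\sum_h|h\rho_h|<\infty$. Here $T=\max_x\sum_h\rho_he^{ihx}$. Indeed $\lambda_1\le T$, and the top eigenvalue of a window of length $m=\lfloor p/(2d)\rfloor$ is $T-O(1/m)$. Using $d$ such windows separated by gaps of length $m$ gives $\lambda_d\ge T-O(1/m)$. A first-order autoregression has $T=(1+|\rho|)/(1-|\rho|)$.
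\item[(E3)] $\Sigma=I+(T-1)\Pi_d$, where $\Pi_d$ is an orthogonal projection of rank $d$. The law of $V$ is then exactly a mixture of the kernels $\phi_p(\cdot-\mu)$.
\end{enumerate}

\subsection{The Posterior Limit}
\begin{defn}
The tempered likelihood of a probability measure $G$ on $\Xi$ is
$$\cL_T(G)=T\,E\log\int k(W|\xi)^{1/T}\,dG(\xi).$$
Its maximum is $\cL_T^*$ and its set of maximizers is $\cG_T$. The overlap of the clusters of $P$ is
$$\ov(P)=1-\int\max_j\pi_j\phi_p(v-\mu_j)\,dv .$$
\end{defn}
Under Assumption \ref{A1}, $\cL_T$ is continuous, so $\cG_T$ is nonempty and compact. At $T=1$ it is the expected log likelihood. The overlap is the smallest probability of error in guessing the cluster from $V$ alone, under the fitted model.

A quantity tends to zero \textit{in posterior probability} if, for each $\delta>0$, the posterior probability that its absolute value exceeds $\delta$ tends to zero in probability under the true law. Distances between mixing measures refer to any metric for weak convergence.

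\begin{thm}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, for any prior satisfying (P1) and (P2), the following hold in posterior probability:
\begin{enumerate}
\item $\dist(G_P,\cG_T)\to0$;
\item $\ov(P)\to0$;
\item $\Delta_n(P)-\int\Delta(\delta_\xi)\,dG_P(\xi)\to0$ for every effect $\Delta$.
\end{enumerate}
In particular, if $\cG_T=\{G_T\}$, then $\Delta_n(P)\to\int\Delta(\delta_\xi)\,dG_T(\xi)$.
\end{thm}

The following outline may help in reading the proof. With $K$ well-placed centres, the log likelihood of $V$ improves by about $(T-1)\log K$ per subject. The prior charges about $\frac12p\log p$ for each centre, so many centres are used. For a given subject, the largest values of $\log\phi_p(V-\mu_j)$ then resemble a Poisson process with intensity proportional to $e^{-z/T}$. Adding $\log k(W|\xi_j)$ to the $j$th point multiplies this intensity by $\int k(W|\xi)^{1/T}dG_P(\xi)$. The maximum therefore moves by $T\log\int k(W|\xi)^{1/T}dG_P(\xi)$, whose mean is $\cL_T(G_P)$. Nesting changes the prior cost by only $O(\log n)$ per cluster, which is negligible.

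\subsection{Consequences for the Mediation Effects}
\begin{thm}\label{cons}
Assume the conditions of Theorem \ref{main}.
\begin{enumerate}
\item Suppose the local outcome mean has the form $\beta_0(a,l;\theta)+\sum_q\beta_q(\theta)m_q$. Then, for every $S\subset[Q]$, the fitted effects satisfy
$$\JNIE_S-\sum_{q\in S}\INIE_q\to0$$
in posterior probability. The posterior of the effects is therefore inconsistent at every law of $W$ whose indirect effects are not additive.
\item A point mass $\delta_{\xi^*}$ belongs to $\cG_T$ if and only if
\begin{equation}\label{central}
E\{k(W|\xi)/k(W|\xi^*)\}^{1/T}\le1\quad\text{for all }\xi\in\Xi .
\end{equation}
If the inequality is strict for all $\xi\ne\xi^*$, then $G_P\to\delta_{\xi^*}$ and $\Delta_n(P)\to\Delta(\delta_{\xi^*})$ in posterior probability.
\item Put $D_\xi=\log\{k(W|\xi)/k(W|\xi^*)\}$. Suppose that for some $c>0$ and all $\xi$,
$$ED_\xi\le-c\,\dist(\xi,\xi^*)^2,\qquad |D_\xi|\le H(W)\,\dist(\xi,\xi^*),\qquad Ee^{cH(W)}<\infty .$$
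Then there is $T_0<\infty$ such that the strict form of \eqref{central} holds for all $T>T_0$.
\end{enumerate}
\end{thm}
Condition \eqref{central} is the central condition of \cite{vanerven2015} with learning rate $1/T$. Part 3 applies to normal linear local models when $W$ is sub-Gaussian with nonsingular covariance matrix and the population maximum likelihood parameter $\xi^*$ is interior to $\Xi$. In that case $\Delta(\delta_{\xi^*})$ is the probability limit of the least squares LSEM estimate. For $T>T_0$ the BNP and LSEM analyses thus have the same asymptotic bias.

\subsection{Consistency after Whitening}
\begin{thm}\label{white}
Suppose that Assumptions \ref{A1} and \ref{A2}, (P1) and (P2) hold, that $W$ has density $f_{G_0}$ for some $G_0$, and that $\|\Sigma-I\|_{\mathrm{op}}=o(1/\log^2n)$. Then $\Delta_n(P)\to\Delta(G_0)$ in posterior probability for every effect $\Delta$.
\end{thm}
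The condition can be arranged for any unknown nonsingular $\Sigma$. Set aside $\lceil n/\log n\rceil$ subjects, compute their second moment matrix $\hat\Sigma$, and analyze the others with $\hat\Sigma^{-1/2}V$ in place of $V$. Given $\hat\Sigma$, the new covariates are Gaussian. Their covariance matrix is within $O_P(\sqrt{p\log n/n})$ of $I$ in operator norm \citep[Theorem II.13]{davidson2001}, so Theorem \ref{white} applies conditionally.

\section{Illustrative Scenarios}\label{scen}
In both scenarios there is no $L$, $A$ is Bernoulli$(1/2)$, and the errors are standard normal. The treatment, errors and latent class are independent. The latent class serves only to specify the observed data distribution. The law of $W$ is a two-component mixture of the local models, so with covariates (E3) the true joint density is itself a mixture of the kernels in \eqref{mix}.

\medskip
\noindent\textbf{Scenario 1}: \textit{An interaction between mediators is lost.}
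Let $U=\pm1$ with equal probability, and
$$M_1=U+A+\varepsilon_1,\qquad M_2=A+\varepsilon_2,\qquad Y=UM_2+\varepsilon_3 .$$
Use normal linear local models with any compact $\Xi$ containing the two components. Here $E(Y|A=1,m)=m_2\tanh(m_1-1)$, and the mediators are independent given $A$. Hence $\JNIE=\INIE_2=0$ and $\INIE_1=\frac12E\tanh(2+\varepsilon_1)>0$. For every $T>1$, the posterior of $\JNIE-\INIE_1-\INIE_2$ nevertheless concentrates at zero. Its equal-tailed credible intervals have limiting coverage zero.

\medskip
\noindent\textbf{Scenario 2}: \textit{A responding subgroup is lost.}
Let $M=\omega A+\varepsilon_1$ and $Y=M+\varepsilon_2$, where $\omega$ is Bernoulli$(\gamma)$. Let $\Xi$ consist of the two components $\omega=0$ and $\omega=1$. The true indirect effect is $\gamma$. The ratio of the two kernels is $\exp\{A(M-\frac12)\}$. With $\eta=1/T$, the strict form of \eqref{central} at $\omega=0$ is therefore
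$$\gamma<\frac{e^{\eta(1-\eta)/2}-1}{e^\eta-1}.$$
Autoregressive covariates with $\rho=1/2$ have $T=3$, and the right side is then about $0.297$. If a quarter of the population responds, the true indirect effect is $0.25$ and its posterior concentrates at $0$. After whitening, it concentrates at $0.25$.

\section{Discussion}\label{dis}
In the setting studied here, local independence of the covariates changes the limit of the posterior. The dependence that the kernel omits is absorbed by the clusters, and this alters the criterion by which the outcome and mediator models are fitted. Whitening removes the problem when the additional covariates are Gaussian and irrelevant.

The scope of the results is limited in several ways. We have not treated cluster-specific variances for $V$, local regression coefficients on $V$, or non-Gaussian $V$, and we do not claim that the limit is the same in those cases. For standardized covariates, the first two restrictions fix nuisance parameters at their true marginal values. The results concern the exact posterior and come without rates, so they do not quantify the bias in a particular data set. They also say nothing against analyses with a few covariates, such as the application in \cite{roy2022}. Finally, Assumption \ref{A3} excludes covariance matrices dominated by a bounded number of strong factors.

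\appendix
\section{Auxiliary Results}\label{aux}
Throughout, $Z$ is a standard normal vector and $V=\Sigma^{1/2}Z$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Put
$$R(\mu,v)=\phi_p(v-\mu)/\phi_p(v)=\exp\{\langle\mu,v\rangle-|\mu|^2/2\},$$
and let $\cZ$ be the marginal likelihood divided by $\prod_i\phi_p(V_i)$. A block $\mathsf C$ of $m$ subjects with covariate mean $\bar V$ contributes to $\cZ$ the factor
\begin{align}
\mathfrak m(\mathsf C)&=\int\prod_{i\in\mathsf C}R(\mu,V_i)\,dN_p(0,\tau^2I)(\mu)
=(1+m\tau^2)^{-p/2}\exp\Big\{\frac{m\tau^2}{1+m\tau^2}\,\frac{m|\bar V|^2}{2}\Big\}\label{marg1}\\
&=(1+m\tau^2)^{-p/2}\max_\mu e^{-|\mu|^2/(2\tau^2)}\prod_{i\in\mathsf C}R(\mu,V_i).\label{marg2}
\end{align}
By Assumption \ref{A1}, $\log k(W|\cdot)$ is an integrable random element of the separable space $C(\Xi)$. Its empirical law converges weakly and in first moment, hence in Wasserstein distance. Therefore
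\begin{equation}\label{ulln}
\sup_F\Big|\frac1n\sum_iF\{\log k(W_i|\cdot)\}-EF\{\log k(W|\cdot)\}\Big|=o_P(1),
\end{equation}
where $F$ ranges over all functions that are $1$-Lipschitz for the supremum norm.

\subsection{A Gaussian Inequality}
The first lemma says that rare Gaussian half-spaces cannot be appreciably negatively dependent. It is an asymptotic one-sided form of the inequality of \cite{sidak1967}. Exact comparisons for a common threshold are due to \cite{mulgund2026a,mulgund2026b}, who also uses log-concavity and tilted truncated normal laws. We need unequal thresholds and give a direct proof.

\begin{lem}\label{gauss}
For each $\delta>0$ there is $t_0$ such that, for any unit vectors $e_1,\dots,e_K$ and any $t_1,\dots,t_K\ge t_0$,
$$\Pr(\langle e_k,Z\rangle\le t_k\text{ for all }k)\ge\exp\Big\{-(1+\delta)\sum_k\bar\Phi(t_k)\Big\}.$$
\end{lem}
\begin{proof}
By perturbing the vectors in additional dimensions and passing to the limit, we may assume that they are linearly independent. Let $F(t)$ be the probability, and let $f_k=\partial_k\log F(t)\ge0$. Differentiating under a translation of $Z$ shows that the mean of $Z$ conditional on the event is $-\sum_kf_ke_k$. The conditional means $m_k$ of the slacks $t_k-\langle e_k,Z\rangle$ thus satisfy
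\begin{equation}\label{pos}
\sum_kf_k(m_k-t_k)=\Big|\sum_kf_ke_k\Big|^2\ge0 .
\end{equation}

The conditional density of the $k$th slack on $[0,\infty)$ equals $f_k$ at zero. It is $\phi(t_k-x)$ times a positive continuous function, which is log-concave because marginals of log-concave functions are log-concave \citep{prekopa1973}. The density $\phi(x-y)/\Phi(y)$ on $[0,\infty)$ has mean $y+\phi(y)/\Phi(y)$, which increases from $0$ to $\infty$ with $y$. Choose $y$ to make this mean $m_k$. The log ratio of the slack density to this density is concave. If it were positive at zero, it would change sign exactly once, from positive to negative, and the two means would differ. Hence $f_k\le\phi(y)/\Phi(y)$. As $m_k\to\infty$, this bound is $(1+o(1))\phi(m_k)$.

For large $t_0$ we claim that
$$f_k\,(m_k-t_k+1/t_k)\le(1+\delta)\,\phi(t_k)/t_k .$$
This is trivial if $m_k\le t_k-1/t_k$. Otherwise $m_k$ is large, and the claim follows from $\phi(m)\le\phi(t)e^{-t(m-t)}$ and $1+t(m-t)\le e^{t(m-t)}$. Summing and using \eqref{pos} gives $\sum_kf_k/t_k\le(1+\delta)\sum_k\phi(t_k)/t_k$. Now integrate along the path $t_k(u)=(t_k^2+2u)^{1/2}$, $u\ge0$, for which $t_k'(u)=1/t_k(u)$. The left side integrates to $-\log F(t)$ and the right side to $(1+\delta)\sum_k\bar\Phi(t_k)$.
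\end{proof}

\subsection{Reduction to a Deterministic Problem}
A \textit{configuration} $x$ consists of integers $K,K_0\ge0$ and a list $(\pi_k,\xi_k,\mu_k)_{k\le K+K_0}$. The weights are positive and sum to one, $|\mu_k|\le2\log n$ for all $k$, and $\mu_k=0$ for $k>K$. Define $f_x$, $G_x$ and $\ov(x)$ as for $P$. Let $s=(\log\log n/\log p)^{1/2}$, which tends to zero, and put
$$F_x(w,v)=\sum_k\pi_kk(w|\xi_k)R(\mu_k,v),\qquad h_x(w)=\frac1s\log E\,F_x(w,V)^s .$$
Note that $h_x(w)$ is a $1$-Lipschitz function of $\log k(w|\cdot)$. The \textit{score} of $x$ is
$$\cS_n(x)=Eh_x(W)-(1-\epsilon_n)\frac{Kp\log p}{2n}-c_0\frac{K_0p}{n},$$
where $c_0>0$ and $\epsilon_n\to0$ are supplied by the next lemma.

\begin{lem}\label{reduce}
Suppose Assumptions \ref{A1} and \ref{A2} and (P1) hold, and $\lambda_1$ is bounded. There are $c_0>0$ and $\epsilon_n\to0$ with the following property. Let $v_n$ be numbers such that
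\begin{enumerate}
\item[(a)] $\log\cZ\ge nv_n-o_P(n)$;
\item[(b)] $\sup_x\cS_n(x)\le v_n+o(1)$;
\item[(c)] every sequence with $\cS_n(x_n)\ge v_n-o(1)$ has $(K+K_0)p/n\to0$.
\end{enumerate}
Then one can associate with each posterior draw $(P,c_1,\dots,c_n)$ a configuration $\tilde x=(\tilde\pi_k,\tilde\xi_k,\tilde\mu_k)_k$ and distinct atoms $j(k)$ of $P$ such that, in posterior probability, $\cS_n(\tilde x)-v_n\to0$ and
\begin{equation}\label{close}
\sum_k|\pi_{j(k)}-\tilde\pi_k|+\sum_k\tilde\pi_k\min\{1,\,|\mu_{j(k)}-\tilde\mu_k|+\dist(\xi_{j(k)},\tilde\xi_k)\}\to0 .
\end{equation}
\end{lem}
\begin{proof}
\textit{Step 1: blocks.} There are at most $n^m$ subsets of size $m$. By Gaussian concentration, with probability $1-O(1/n)$ every nonempty subset satisfies
$$\sqrt m\,|\bar V|\le(\mathrm{tr}\,\Sigma)^{1/2}+(4\lambda_1m\log n)^{1/2}.$$
We work on this event. Call a block \textit{small} if $m<p/\log^2n$, and \textit{large} otherwise.

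A small block has $m|\bar V|^2\le(1+o(1))p$. The function $\log(1+y)-y/(1+y)$ is positive and increasing on $y>0$, so \eqref{marg1} gives $\mathfrak m(\mathsf C)\le e^{-2c_0p}$ for some $c_0>0$. For such a block put $\tilde\mu=0$.

A large block has $|\bar V|\le2\log n$. Let $\tilde\mu$ be the point nearest to $\bar V$ in a fixed $(1/\log n)$-net of the ball of radius $2\log n$, chosen with at most $(1+4\log^2n)^p$ points. Since $\prod_{i\in\mathsf C}R(\tilde\mu,V_i)=\exp\{m|\bar V|^2/2-m|\tilde\mu-\bar V|^2/2\}$,
$$\mathfrak m(\mathsf C)\le\exp\Big\{-(1-o(1))\frac{p\log p}2+\frac m{2\log^2n}\Big\}\prod_{i\in\mathsf C}R(\tilde\mu,V_i).$$

Let the partition induced by the $c_i$ have $K$ large blocks, listed first, and $K_0$ small blocks. Let block $k$ have size $n_k$ and atom $j(k)$, and set $\tilde\pi_k=n_k/n$. Round $\xi_{j(k)}$ to a point $\tilde\xi_k$ of a fixed net of $\Xi$ with at most $n$ points and vanishing mesh. The expected modulus of continuity of $\log k(W|\cdot)$ tends to zero by dominated convergence. So rounding changes the log likelihood by $o_P(n)$, uniformly. This defines $\tilde x$. For given $(K,K_0)$ it takes at most $e^{H}$ values, where $H=CKp\log\log n+2K_0\log n$.

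\textit{Step 2: weights.} Put $K'=K+K_0$ and $D=\sum_k|\pi_{j(k)}-\tilde\pi_k|$. For each partition, the prior expectation satisfies
\begin{equation}\label{wts}
E\big[e^{nD^2/2};\ \text{this partition occurs}\big]\le(e^5n)^{K'}\prod_k\tilde\pi_k^{n_k}.
\end{equation}
Indeed, the sum of $\prod_k\pi_{j(k)}$ over all choices of atoms is at most one, so it suffices to bound $e^{nD^2/2}\prod_k\pi_{j(k)}^{n_k-1}$. The vector $\pi_k'=(\pi_{j(k)}+1/n)/(1+K'/n)$ has sum at most one and is within $2K'/n$ of $(\pi_{j(k)})_k$ in $\ell_1$. By Pinsker's inequality,
$$\prod_k\pi_{j(k)}^{n_k-1}\le(en)^{K'}\prod_k(\pi_k')^{n_k}\le(en)^{K'}e^{-n(D-2K'/n)_+^2/2}\prod_k\tilde\pi_k^{n_k}.$$
Since $D\le2$, we have $(D-2K'/n)_+^2\ge D^2-8K'/n$, and \eqref{wts} follows.

\textit{Step 3: a union bound.} Apply Markov's inequality to $\prod_iF_x(W_i,V_i)^s$, given the $W_i$. With probability tending to one, every possible value $x$ of $\tilde x$ satisfies
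$$\sum_i\log F_x(W_i,V_i)\le\sum_ih_x(W_i)+(H+3\log n)/s .$$
By \eqref{ulln}, the first term on the right is $nEh_x(W)+o_P(n)$, uniformly in $x$. By the choice of $s$, each of $H/s$, $H$ and $K'\log(e^5n)$ is $o(1)\,(Kp\log p+K_0p)$, with a deterministic $o(1)$.

For a fixed $x$, the sum of $\prod_i\pi_{k_i}k(W_i|\xi_{k_i})R(\mu_{k_i},V_i)$ over all allocations $(k_i)$ is $\prod_iF_x(W_i,V_i)$. Insert the bounds of Steps 1 and 2 in the posterior, sum over the partitions that give the same $x$, and then sum over $x$. For a suitable $\epsilon_n\to0$ and any set $\mathcal B$ of configurations, we obtain
$$\cZ\;E\big[e^{nD^2/2};\ \tilde x\in\mathcal B\mid\text{data}\big]\le\exp\Big\{n\sup_{x\in\mathcal B}\cS_n(x)+o_P(n)\Big\}.$$
Take $\mathcal B=\{\cS_n<v_n-\delta\}$, and then the set of all configurations. By (a) and (b), $\cS_n(\tilde x)-v_n\to0$ and $D\to0$ in posterior probability. By (c), $K'p/n\to0$ as well.

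\textit{Step 4: centres.} The small blocks have total weight at most $K_0p/n\to0$. Given the partition and the data, the centre of a large block is normal, with mean $n_k\tau^2\bar V/(1+n_k\tau^2)$ and covariance at most $I/n_k$. The conditional mean of $\sum_{k\le K}\tilde\pi_k|\mu_{j(k)}-\tilde\mu_k|^2$ is therefore at most $Kp/n+o(1)\to0$. This proves \eqref{close}.
\end{proof}

\subsection{Solution of the Deterministic Problem}
Under Assumption \ref{A3}, put $\eta=1/T$ and
\begin{gather*}
N=\Big\lceil\frac{2(T-1)n}{p\log p}\Big\rceil,\qquad \ell=\log N\asymp\log n,\qquad b=(T-1)\ell-\frac T2\log(4\pi\ell),\\
c_T=T\log\Gamma(1-\eta)+(T-1)\gamma_E,\qquad v_n=b+c_T+\cL_T^*-(T-1),
\end{gather*}
where $\gamma_E$ is Euler's constant. Let $g,g_0,g_1,\dots$ be independent standard Gumbel variables, independent of $Z$. We use three facts. First, $Eg=\gamma_E$ and $Ee^{ug}=\Gamma(1-u)$ for $u<1$. Second, for constants $X_k$, $\max_k(X_k+g_k)$ has the law of $\log\sum_ke^{X_k}+g$. Third, the distribution function $\exp(-\Lambda e^{-\eta z})$ has mean $T(\log\Lambda+\gamma_E)$.

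\begin{lem}\label{var}
Under Assumptions \ref{A1}--\ref{A3}, $\sup_x\cS_n(x)\le v_n+o(1)$. If $\cS_n(x_n)\ge v_n-o(1)$, then $(K+K_0)p/n\to0$, $\dist(G_{x_n},\cG_T)\to0$ and $\ov(x_n)\to0$.
\end{lem}
\begin{proof}
\textit{Step 1: tail bounds.} For a centre $\mu$, let $\rho=|\mu|$ and $\sigma=|\Sigma^{1/2}\mu|\le\sqrt T\rho$. Then $ER(\mu,V)^\eta\le1$, so
\begin{equation}\label{markov}
\Pr\{\log R(\mu,V)>y\}\le e^{-\eta y}\quad\text{for all real }y .
\end{equation}
For $y>0$ this probability is zero if $\sigma=0$. Otherwise it is $\bar\Phi(t)$, where $t=(y+\rho^2/2)/\sigma$ satisfies
\begin{equation}\label{ident}
t^2-2\eta y=\frac{(y+\rho^2/2)^2}{T\rho^2\sigma^2}(T\rho^2-\sigma^2)+\eta\Big(\frac y\rho-\frac\rho2\Big)^2\ge\frac{T\rho^2-\sigma^2+(\rho-\sqrt{2y})^2}{4T^2}.
\end{equation}
Using $\bar\Phi(t)\le\phi(t)/t$, we get for $y>0$
\begin{equation}\label{sharp}
\Pr\{\log R(\mu,V)>y\}\le\frac{e^{-\eta y}}{\sqrt{4\pi\eta y}}\exp\Big\{-\frac{T\rho^2-\sigma^2+(\rho-\sqrt{2y})^2}{8T^2}\Big\}.
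\end{equation}

Fix $x$ and $w$. Put $\kappa_x=K/N$, $u_k=N\pi_k$ and $\nu_x=N^{-1}\sum_{k\le K}u_k^\eta\delta_{\xi_k}$. By H\"older's inequality, the total mass satisfies $|\nu_x|\le\kappa_x^{1-\eta}$. For $1\le k\le K$ let $X_k=\log\{\pi_kk(w|\xi_k)R(\mu_k,V)\}$. Merge the other components into $X_0=\log\sum_{k>K}\pi_kk(w|\xi_k)\le B(w)$. With $X^*=\max_{0\le k\le K}(X_k+g_k)-b$, the Gumbel identities give
\begin{equation}\label{hmax}
h_x(w)=b+s^{-1}\log Ee^{sX^*}-s^{-1}\log\Gamma(1-s).
\end{equation}

Say that $k$ \textit{exceeds} $z$ if $X_k+g_k>b+z$, and let $\mathsf N_z$ count these indices. For $k\ge1$ this is the event $\log R(\mu_k,V)>y_k$, where
\begin{gather*}
y_k=b+\ell+z-\log u_k-\log k(w|\xi_k)-g_k,\\
e^{-\eta y_k}=N^{-1}\sqrt{4\pi\ell}\,\{u_kk(w|\xi_k)\}^\eta e^{\eta(g_k-z)} .
\end{gather*}
Call $k\ge1$ \textit{regular} if $\log u_k\le\sqrt\ell$ and $g_k\le\sqrt\ell$. For $z\ge B(w)-\sqrt\ell$, a regular index has $y_k\ge T\ell-O(\sqrt\ell)$, and we apply \eqref{sharp} given $g_k$. To the others we apply \eqref{markov}, together with
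$$N^{-1}\sum_{k:\,\log u_k>\sqrt\ell}u_k^\eta\le e^{-(1-\eta)\sqrt\ell},\qquad E[e^{\eta g};g>\sqrt\ell]\le Ce^{-(1-\eta)\sqrt\ell}.$$
Index $0$ exceeds $z$ with probability at most $\Gamma(1-\eta)e^{\eta(B(w)-b-z)}$. Consequently
\begin{equation}\label{first}
E\mathsf N_z\le e^{-\eta z}\Big\{\Gamma(1-\eta)\int k(w|\xi)^\eta d\nu_x(\xi)+o(1)\,e^{\eta B(w)}(1+\kappa_x)^{1-\eta}\Big\},
\end{equation}
uniformly in $x$, $w$ and $z\ge B(w)-\sqrt\ell$. Index $0$ and the irregular indices contribute only to the $o(1)$ term.

The same calculation applies with $k(w|\cdot)$ replaced by $1$ and $B$ by $0$. It then gives $\Pr\{X^*>(T-1)\log(1+\kappa_x)+z\}\le Ce^{-\eta z}$ for $z\ge0$. By \eqref{hmax} and the Lipschitz property of $h_x$,
\begin{equation}\label{crude}
h_x(w)\le b+(T-1)\log(1+\kappa_x)+B(w)+C\quad\text{for all }x,w .
\end{equation}

\textit{Step 2: the upper bound.} Suppose $\cS_n(x_n)\ge v_n-o(1)$ along a subsequence. It suffices to find a further subsequence along which $\cS_n(x_n)-v_n\to0$ and the other conclusions hold. The penalty on $K$ in the score is $(1+o(1))(T-1)\kappa_x$, so \eqref{crude} shows that $\kappa_{x_n}$ is bounded. We may assume that $\kappa_{x_n}\to\kappa$, that $\nu_{x_n}\to\nu$ weakly, and that $K_0p/n\to\kappa_0\in[0,\infty]$. Put
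$$\Lambda(w)=\Gamma(1-\eta)\int k(w|\xi)^\eta d\nu(\xi).$$

Fix $w$ and $z$. Given the $g_k$, the regular indices with $\sigma_k>0$ define half-spaces with thresholds $t_k\ge\sqrt{2\eta y_k}$, which diverge uniformly. Apply Lemma \ref{gauss} to them, then Jensen's inequality over the $g_k$, and then \eqref{first}. The remaining indices exceed $z$ with total probability $o(1)$. Hence
$$\liminf\Pr(X^*\le z)\ge\exp\{-\Lambda(w)e^{-\eta z}\}.$$
Moreover,
\begin{equation}\label{integ}
s^{-1}\log Ee^{sX^*}\le s^{-1}(Ee^{sX^*}-1)=\int e^{sz}\{\Pr(X^*>z)-1_{z<0}\}\,dz .
\end{equation}
By \eqref{first}, the integrand is eventually at most $C(w)e^{-\eta z/2}1_{z\ge0}$. The reverse Fatou lemma, \eqref{hmax} and $s^{-1}\log\Gamma(1-s)\to\gamma_E$ give
\begin{equation}\label{point}
\limsup\,\{h_{x_n}(w)-b\}\le c_T+T\log\int k(w|\xi)^\eta d\nu(\xi).
\end{equation}
By \eqref{crude}, the reverse Fatou lemma also applies in $w$. It shows that $\nu\ne0$, and that
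\begin{align*}
\limsup\,\{\cS_n(x_n)-b-c_T\}&\le\cL_T(\nu/|\nu|)+T\log|\nu|-(T-1)\kappa-c_0\kappa_0\\
&\le\cL_T^*+(T-1)(\log\kappa-\kappa)\le\cL_T^*-(T-1).
\end{align*}
All of these must be equalities. Thus $\cS_n(x_n)-v_n\to0$, $\kappa=1$, $\kappa_0=0$, $|\nu|=1$ and $\nu\in\cG_T$. In particular $(K+K_0)p/n\to0$.

The convex function $\chi(u)=1-\eta+\eta u-u^\eta$ is nonnegative and vanishes only at $u=1$. We have $N^{-1}\sum_{k\le K}\chi(u_k)\le(1-\eta)\kappa_{x_n}+\eta-|\nu_{x_n}|\to0$. It follows that
\begin{equation}\label{unif}
N^{-1}\sum_{k\le K}|u_k-1|\to0 .
\end{equation}
So $G_{x_n}-\nu_{x_n}\to0$ in total variation, and $G_{x_n}\to\nu\in\cG_T$.

\textit{Step 3: the centres are nearly on a sphere.} We use an elementary fact. Suppose $\limsup f_n\le f$, where $f$ is integrable and the $f_n$ have a common integrable upper bound. If $\int f_n\to\int f$, then $f_n\to f$ in $L_1$, hence almost everywhere along a subsequence. Apply this first to \eqref{point}, and then, for one fixed $w$, to \eqref{integ}. Write $\Lambda=\Lambda(w)$. By monotonicity in $z$, along a further subsequence,
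\begin{equation}\label{law}
\Pr(\mathsf N_z\ge1)\to1-\exp(-\Lambda e^{-\eta z})\quad\text{for every }z .
\end{equation}

Let $r=\sqrt{2T\ell}$ and $\zeta_k=T\rho_k^2-\sigma_k^2+(\rho_k-r)^2$. Suppose that for some $\delta>0$, infinitely often, at least $\delta N$ indices $k\le K$ have $\zeta_k>\delta$. By \eqref{unif}, all but $o(N)$ of them have $u_k\in[\frac12,2]$. For these, on the event $|g_k|\le1$, we have $\sqrt{2y_k}=r+o(1)$. The last factor of \eqref{sharp}, which was discarded in \eqref{first}, is then at most $e^{-\delta/(16T^2)}$. Retaining it gives $\liminf E\mathsf N_z\le(\Lambda-c')e^{-\eta z}$, with $c'>0$ independent of $z$. For large $z$ this contradicts \eqref{law}.

There is thus a set $\cK$ of $(1-o(1))N$ indices on which $u_k\to1$ and $\zeta_k\to0$ uniformly. For $k\in\cK$ let $e_k=\Sigma^{1/2}\mu_k/\sigma_k$, a unit vector. Since $|(\sqrt T I-\Sigma^{1/2})\mu_k|^2\le T\rho_k^2-\sigma_k^2$ and $\sigma_k=\sqrt T\,r+o(1)$,
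\begin{equation}\label{sphere}
\max_{k\in\cK}|\mu_k-re_k|\to0 .
\end{equation}

\textit{Step 4: the clusters are separated.} Fix $z$, and define $t>0$ by $t^2=2\eta\{b+\ell+z+B(w)+1\}$. Then $t\sim\sqrt{2\ell}$ and $N\bar\Phi(t)\to e^{-\eta(z+B(w)+1)}$. Let $E_k=\{\langle e_k,Z\rangle>t\}$. The identity in \eqref{ident} shows that, for $k\in\cK$ and $g_k=0$, the threshold for exceeding $z$ satisfies $t_k^2=2\eta y_k+o(1)\le t^2$. So $k$ exceeds $z$ on $E_k\cap\{g_k\ge0\}$. As $\Pr(g\ge0)>\frac12$, \eqref{first} and \eqref{law} give
\begin{align*}
\sum_{k\in\cK}\Pr\Big(E_k\cap\bigcup_{j\in\cK\setminus\{k\}}E_j\Big)&\le4E[\mathsf N_z;\mathsf N_z\ge2]\\
&\le8\{E\mathsf N_z-\Pr(\mathsf N_z\ge1)\}\le4\Lambda^2e^{-2\eta z}+o(1).
\end{align*}
Consider the disjoint cones $\mathcal C_k=\{v:\langle e_k,v\rangle>\langle e_j,v\rangle\text{ for all }j\in\cK\setminus\{k\}\}$. If $E_k$ occurs and $Z\notin\mathcal C_k$, then some other $E_j$ occurs. The average of $\Pr(Z\notin\mathcal C_k\mid E_k)$ over $\cK$ is therefore at most $C(w)e^{-\eta z}+o(1)$.

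Let $q_k(y)=\Pr(ye_k+Z^\perp\notin\mathcal C_k)$, where $Z^\perp$ is the projection of $Z$ orthogonal to $e_k$. This function is nonincreasing, because $\langle e_k,e_k-e_j\rangle\ge0$. Given $E_k$, we have $\langle e_k,Z\rangle\le t+1$ with probability $1-o(1)$. Hence $q_k(t+1)\le\Pr(Z\notin\mathcal C_k\mid E_k)+o(1)$. Since $T>1$, we have $r-t\to\infty$, and so
$$\Pr(re_k+Z\notin\mathcal C_k)\le q_k(t+1)+o(1).$$
The left side does not depend on $z$, which is arbitrary. Its average over $\cK$ thus tends to zero. By \eqref{sphere},
$$\ov(x_n)\le1-\sum_{k\in\cK}\pi_k\Pr(\mu_k+Z\in\mathcal C_k)\to0 .$$
This completes the proof.
\end{proof}

\subsection{A Lower Bound on the Marginal Likelihood}
Fix nonempty open sets $O_1,\dots,O_J\subset\Xi$, and let $\underline k_j(w)=\inf_{\xi\in O_j}k(w|\xi)$. Take $K\le n$ components, with weights $\pi_k$ summing to one, centres $\mu_k$, and labels $j_k\in\{1,\dots,J\}$. Let $F(w,v)=\sum_k\pi_k\underline k_{j_k}(w)R(\mu_k,v)$. Then
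\begin{equation}\label{lower}
\log\cZ\ge\sum_i\log F(W_i,V_i)-\frac{Kp}2\log\Big(1+\frac{n\tau^2}K\Big)-\sum_k\frac{|\mu_k|^2}{2\tau^2}-(C+1)K\log n .
\end{equation}
To see this, take any allocation of the subjects to the $K$ components, and bound the contribution of its partition to $\cZ$ by (P2) and \eqref{marg2}. Use $\prod_k(n_k/n)^{n_k}\ge\prod_k\pi_k^{n_k}$ and $\prod_k(1+n_k\tau^2)\le(1+n\tau^2/K)^K$. Then sum over allocations. Each partition arises at most $K^K\le n^K$ times.

Also, for any $G$, $\eta\in(0,1]$ and $\delta>0$, we can choose the sets $O_j$ and weights $\gamma_j$ summing to one so that
\begin{equation}\label{approx}
E\log\sum_j\gamma_j\underline k_j(W)^\eta\ge E\log\int k(W|\xi)^\eta dG(\xi)-\delta .
\end{equation}
Indeed, split $\Xi$ into finitely many Borel sets of small diameter, let $\gamma_j$ be their masses, enlarge them slightly to open sets, and apply dominated convergence.

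\begin{lem}\label{evid}
Under the conditions of Theorem \ref{main}, $\log\cZ\ge nv_n-o_P(n)$.
\end{lem}
\begin{proof}
Apply \eqref{approx} to some $G\in\cG_T$ with $\eta=1/T$. In \eqref{lower} take $K=N$, $\pi_k=1/N$, and labels whose proportions tend to the $\gamma_j$.

The span of the $d$ leading eigenvectors of $\Sigma$ contains unit vectors $e_1,\dots,e_N$ with pairwise inner products at most $\varrho=2\sqrt{\ell/d}=o(1/\ell)$. This follows from Hoeffding's inequality and a union bound for normalized random sign vectors. Let $\mu_k=T\sqrt{2\ell}\,\Sigma^{-1/2}e_k$, with the inverse taken on this span. Then
$$\langle\mu_k,V\rangle=T\sqrt{2\ell}\,\langle e_k,Z\rangle,\qquad |\mu_k|^2/2\le T^2\ell/\lambda_d=T\ell+o(1).$$
The terms subtracted in \eqref{lower} total $(T-1)n+o(n)$. Given $W$, $\log F(W,V)$ is $T\sqrt{2\ell}$-Lipschitz in $Z$, so its variance is $O(\ell)=o(n)$. Its conditional mean is $1$-Lipschitz in $\log k(W|\cdot)$. By Chebyshev's inequality and \eqref{ulln},
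$$\log\cZ\ge n\{E\log F(W,V)-(T-1)\}-o_P(n).$$

Fix $w$, and write $E\log F(w,V)+\gamma_E$ as an expected maximum by adding Gumbel variables. The Sudakov--Fernique inequality states that, of two Gaussian vectors with equal means, the one whose increments have larger variances has the larger expected maximum \citep[Theorem 2.2.3]{adler2007}. Given the $g_k$, we may therefore replace $\langle e_k,Z\rangle$ by $\sqrt{1-\varrho}\,Z_k$ with independent standard normal $Z_k$. Put $Z_k'=\sqrt{2\ell}\,Z_k-2\ell+\frac12\log(4\pi\ell)$. Since $\varrho\ell\to0$,
\begin{gather*}
E\log F(w,V)\ge b+EX'-\gamma_E-o(1),\\
X'=\max_k\{T\sqrt{1-\varrho}\,Z_k'+\log\underline k_{j_k}(w)+g_k\},
\end{gather*}
where the $o(1)$ does not depend on $w$.

We have $N\Pr(Z_1'>y)\to e^{-y}$ for each $y$. By independence and Fatou's lemma,
$$\limsup\Pr(X'\le z)\le\exp\Big\{-\Gamma(1-\eta)\sum_j\gamma_j\underline k_j(w)^\eta\,e^{-\eta z}\Big\}.$$
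Next, $X'$ is stochastically at least $T\sqrt{1-\varrho}\,\max_kZ_k'+g-B(w)$. The distribution function of $\max_kZ'_k$ is log-concave and converges to the Gumbel law, so its lower tail is uniformly exponential. The negative parts of $X'$ are thus uniformly integrable, and $EX'\ge-B(w)-C$. Fatou's lemma, first in $z$ and then in $w$, gives
$$\liminf\{E\log F(W,V)-b\}\ge c_T+TE\log\sum_j\gamma_j\underline k_j(W)^\eta\ge c_T+\cL_T^*-T\delta .$$
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\section{Proofs}\label{proofs}
Under $f_P$, the density of $V$ is $f_P(v)=\sum_j\pi_j\phi_p(v-\mu_j)$. Given $V=v$, $W$ has density $f_{G_v}$, where $G_v=\sum_j\pi_j\phi_p(v-\mu_j)\delta_{\xi_j}/f_P(v)$. Hence
\begin{equation}\label{cond}
\Delta_n(P)=\int\Delta(G_v)f_P(v)\,dv,\qquad G_P=\int G_v\,f_P(v)\,dv .
\end{equation}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Lemmas \ref{var} and \ref{evid} verify the conditions of Lemma \ref{reduce}. So $\cS_n(\tilde x)-v_n\to0$ in posterior probability. Lemma \ref{var} applies to every deterministic sequence with this property, and it follows that $\dist(G_{\tilde x},\cG_T)\to0$ and $\ov(\tilde x)\to0$ in posterior probability. By \eqref{close} and the bound $\|\phi_p(\cdot-\mu)-\phi_p(\cdot-\mu')\|_1\le\min\{2,|\mu-\mu'|\}$, the same limits hold for $P$. This proves parts 1 and 2.

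Let $J(G)=\Delta(G)-\int\Delta(\delta_\xi)\,dG(\xi)$. This is a continuous function on a compact space, and it vanishes at point masses. For each $\delta>0$ there is therefore $\delta'>0$ such that $|J(G)|\le\delta$ whenever $G$ has an atom of mass at least $1-\delta'$. By Markov's inequality, the set of $v$ for which $G_v$ has no such atom has $f_P$-probability at most $\ov(P)/\delta'$. Now \eqref{cond} gives
$$\Big|\Delta_n(P)-\int\Delta(\delta_\xi)\,dG_P(\xi)\Big|\le\delta+\|J\|_\infty\,\ov(P)/\delta',$$
which proves part 3.
\end{proof}

\subsection{Proof of Theorem \ref{cons}}
\begin{proof}
Under the single kernel $k(\cdot|\xi)$, formula \eqref{gform} gives
$$\JNIE_S(\delta_\xi)=\sum_{q\in S}\beta_q(\theta)\,E_\xi\{E_\xi(M_q|A=1,L)-E_\xi(M_q|A=0,L)\}.$$
This is additive in $S$, and part 1 follows from part 3 of Theorem \ref{main}.

For part 2, Jensen's inequality gives
$$\cL_T(G)-\cL_T(\delta_{\xi^*})\le T\log\int Ee^{\eta D_\xi}\,dG(\xi).$$
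So \eqref{central} makes $\delta_{\xi^*}$ a maximizer, and its strict form makes it the only one. Theorem \ref{main} then gives the limits. Conversely, by monotone convergence, the right derivative of $u\mapsto\cL_T\{(1-u)\delta_{\xi^*}+u\delta_\xi\}$ at zero is $T(Ee^{\eta D_\xi}-1)$. This is positive for some $\xi$ if \eqref{central} fails.

For part 3, Taylor's formula gives
$$Ee^{\eta D_\xi}\le1-\dist(\xi,\xi^*)^2\Big\{c\eta-\frac{\eta^2}2E\big[H(W)^2e^{\eta H(W)\,\mathrm{diam}\,\Xi}\big]\Big\}.$$
The expression in braces is positive for all sufficiently small $\eta=1/T$.
\end{proof}

\subsection{Proof of Theorem \ref{white}}
\begin{proof}
Write $f_0=f_{G_0}$. We apply Lemma \ref{reduce} with $v_n=E\log f_0(W)$. Use \eqref{approx} with $G=G_0$ and $\eta=1$, and \eqref{lower} with $K=J$, $\pi_j=\gamma_j$ and all centres zero. The subtracted terms are $O(p\log n)=o(n)$, so (a) holds.

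For a configuration $x$, define $x'$ by replacing each $\mu_k$ with $\mu_k'=\Sigma^{1/2}\mu_k$. Since $|\mu_k|\le2\log n$, we have $|\mu_k'-\mu_k|=o(1)$ and $R(\mu_k,V)=e^{o(1)}R(\mu_k',Z)$, uniformly. For $s\le\frac12$, two applications of Jensen's inequality give
\begin{align*}
Eh_x(W)-v_n&\le2\log E\{F_{x'}(W,Z)/f_0(W)\}^{1/2}+o(1)\\
&\le-\tfrac14\|f_x-f_0\phi_p\|_1^2+o(1).
\end{align*}
The second line uses $(\int\sqrt{ff'})^2\le1-\frac14\|f-f'\|_1^2$ for densities $f,f'$, and $\|f_x-f_{x'}\|_1=o(1)$. This proves (b) and (c). It also shows that a score of at least $v_n-o(1)$ forces $\|f_x-f_0\phi_p\|_1\to0$.

The map $\xi\mapsto k(\cdot|\xi)$ is uniformly continuous in $L_1$, by Scheff\'e's lemma and compactness. So \eqref{close} gives $\|f_P-f_0\phi_p\|_1\to0$ in posterior probability, and hence
$$\int\|f_{G_v}-f_0\|_1\,f_P(v)\,dv\le2\|f_P-f_0\phi_p\|_1\to0 .$$
If $\|f_{G_m}-f_0\|_1\to0$, every weak limit point $G$ of $G_m$ has $f_G=f_0$ almost everywhere. By compactness and continuity, $\Delta(G_m)\to\Delta(G_0)$. Since $\Delta$ is bounded, the theorem follows from \eqref{cond}.
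\end{proof}

\end{document}
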